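# Unbelievable marginals can require quadratically large ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Some marginals are not the beliefs at any stable fixed point of loopy belief propagation. Pitkow, Ahmadian and Miller called them unbelievable, and proposed to reach them by averaging runs with different parameters. We determine the worst-case number of runs for the fully connected pairwise model on $N$ binary variables, under parallel updates with any damping constant. It is $\Theta(N^2)$, the order that already suffices if each run is replaced by a single state. The lower bound holds for an explicit Ising target with couplings of order $\log N$, for which total error $T$ requires $\Omega(N^2/(1+T))$ runs. The Hessian test for unbelievability cannot detect this obstruction: if arbitrary minima of the Bethe free energy may be averaged, each with its own parameters, the worst-case number is $\Theta(N)$. Finally, if each pairwise probability may be wrong by a small $\varepsilon\ge N^{-1/20}$, the worst-case number of runs is $\Theta(\varepsilon^{-2}\log N)$, the rate attained by Monte Carlo sampling.

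## 1 Introduction

Belief propagation (BP) approximates the marginals of a graphical model. On a graph with loops, some marginals cannot be obtained from a stable fixed point, however the parameters are chosen [1, 2]. Pitkow, Ahmadian and Miller [1] proposed a remedy, ensemble BP, which averages the beliefs from several parameter vectors. They proved that the average is exact whenever their learning rule reaches equilibrium. In their simulations one or two principal components of the parameters were enough, and they suggested that a few runs of BP would suffice.

How many runs are really needed? Counting dimensions gives no lower bound, because a single run has as many parameters as there are moments to match. In this paper we find the worst-case answer, up to constant factors, for the fully connected binary models used in the experiments of [1]. It depends on which fixed points may be used.

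| Members of the ensemble | Worst-case number for an exact match |
|---|---|
| Arbitrary fixed points | $1$, by pseudo-moment matching [3] |
| Local or global minima of the Bethe free energy | $\Theta(N)$, Theorem 3 |
| Stable fixed points of damped parallel BP | $\Theta(N^2)$, Theorems 1 and 2 |

The model has $N\ge2$ spins $x\in\{-1,+1\}^N$, one factor for each pair, and energy

$$E(x)=-\sum_i h_ix_i-\sum_{i<j}J_{ij}x_ix_j .$$

A *target* $p$ is the vector of node and pair marginals of a strictly positive distribution $P(x)$. A *pseudomarginal* $q$ is any locally consistent collection of probability tables $q_i,q_{ij}$. It need not come from a joint distribution. We measure total error by

$$\|q-p\|_1=\sum_{i<j}\sum_{x_i,x_j}|q_{ij}(x_i,x_j)-p_{ij}(x_i,x_j)| .$$

## 2 Ensembles in Belief Propagation

### 2.1 Belief propagation

Put $z_i=(1+x_i)/2$. A pseudomarginal gives these variables means, variances, covariances and correlation coefficients

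$$\mu_i=q_i(+),\qquad s_i=\mu_i(1-\mu_i),\qquad C_{ij}=q_{ij}(+,+)-\mu_i\mu_j,\qquad c_{ij}=\frac{C_{ij}}{\sqrt{s_is_j}} .$$

We will use two elementary facts:

$$|C_{ij}|\le\min(s_i,s_j),\qquad q_{ij}(-,+)=(1-\mu_i)\mu_j-C_{ij}. \tag{1}$$

The first holds because $C_{ij}/s_j=q(z_i=1\mid z_j=1)-q(z_i=1\mid z_j=0)$.

The sum-product update of the normalized messages is

$$m^{\rm new}_{i\to j}(x_j)\propto\sum_{x_i}e^{h_ix_i+J_{ij}x_ix_j}\prod_{k\ne i,j}m_{k\to i}(x_i).$$

We update all messages in parallel and damp them as in [1], by $m\leftarrow am+(1-a)m^{\rm new}$ with $0\le a<1$. At a fixed point the beliefs

$$b_{ij}(x_i,x_j)\propto e^{h_ix_i+h_jx_j+J_{ij}x_ix_j}\prod_{k\ne i,j}m_{k\to i}(x_i)\,m_{k\to j}(x_j)$$

form a strictly positive pseudomarginal $b$.

In log-ratio coordinates, the derivative of the new message $i\to j$ with respect to an incoming message $k\to i$ is $b(z_i=1\mid z_j=1)-b(z_i=1\mid z_j=0)=C_{ij}/s_j$. Rescale the coordinate $i\to j$ by $\sqrt{s_j}$. The Jacobian of the damped update then becomes $aI+(1-a)B$, where

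$$(By)_{i\to j}=c_{ij}\sum_{k\ne i,j}y_{k\to i}. \tag{2}$$

This form of the Jacobian is due to [5]; see also [4].

**Definition 1.** A pseudomarginal is a *stable belief* if, for some parameters and some $a\in[0,1)$, it is the belief at a fixed point whose Jacobian has no eigenvalue of modulus greater than one. An *ensemble of size $K$* is an average $\bar b=\sum_{r=1}^K w_rb^r$ with $w_r\ge0$ and $\sum_r w_r=1$.

Each member of an ensemble may have its own parameters, damping constant and initial messages. Marginally stable fixed points are allowed, which only strengthens the lower bounds. We write $\langle\cdot\rangle$ for averages with the weights $w_r$.

### 2.2 Bethe free energy

Fixed points of BP correspond to stationary points of the Bethe free energy [6],

$$F[q]=\mathbb E_q E-\sum_{i<j}H(q_{ij})+(N-2)\sum_iH(q_i),$$

where $H$ is the Shannon entropy. We call a strictly positive pseudomarginal a *Bethe minimum* if it is a local minimum of $F$ for some parameters.

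Pseudo-moment matching [3] makes any strictly positive $b$ a stationary point, by choosing the energy $-\sum_i\log b_i-\sum_{i<j}\log(b_{ij}/b_ib_j)$. For this energy, direct substitution gives

$$F[q]-F[b]=\sum_iD_i+\sum_{i<j}(D_{ij}-D_i-D_j), \tag{3}$$

with $D_i=D_{\rm KL}(q_i\|b_i)$ and $D_{ij}=D_{\rm KL}(q_{ij}\|b_{ij})$. If $b_{ij}=b_ib_j$, the term for that pair is the mutual information of $q_{ij}$ and is nonnegative.

For $0\le u\le1$, put $\gamma_{ij}=uc_{ij}$ and define a quadratic form on $\mathbb R^N$ by

$$A_u(v)=\sum_iv_i^2+\sum_{i<j}\frac{\gamma_{ij}^2(v_i^2+v_j^2)-2\gamma_{ij}v_iv_j}{1-\gamma_{ij}^2}. \tag{4}$$

Watanabe and Fukumizu [4, proof of Theorem 3] computed the Hessian of $F$. Its block in the pair coordinates is diagonal and positive. The Schur complement of that block is the matrix of $A_1$, after a positive diagonal rescaling. Thus the Hessian is positive (semi)definite exactly when $A_1$ is.

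### 2.3 Stable beliefs

The Hessian test of [1] examines only $u=1$. Stability constrains every $u<1$, as observed in [4, proof of Theorem 4]. Small values of $u$ give the inequality behind our lower bounds for stable beliefs.

**Lemma 1.** *For every stable belief, every set of spins $S$ and every $t>0$,*

$$\sum_{i,j\in S,\ i\ne j}C_{ij}\ \le\ \Big(1+\frac1t\Big)\sum_{i\in S}s_i+t\sum_{i\in S}\sum_{j\ne i}\min(s_i,s_j). \tag{5}$$

*The left sum is over ordered pairs, and on the right $j$ ranges over all other spins of the model.*

*Proof.* Suppose that $0<u<1$ and that the matrix of $A_u$ has a null vector $v\ne0$. Set

$$y_{i\to j}=\frac{\gamma_{ij}(v_i-\gamma_{ij}v_j)}{1-\gamma_{ij}^2}.$$

The null vector equation says that $\sum_{i\ne j}y_{i\to j}=v_j$ for all $j$. Hence $y\ne0$, and

$$u(By)_{i\to j}=\gamma_{ij}(v_i-y_{j\to i})=y_{i\to j}.$$

The Jacobian then has the eigenvalue $a+(1-a)/u>1$, contradicting stability. Since $A_0$ is positive definite, continuity shows that $A_u$ is positive definite for all $u<1$.

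With $\gamma=\gamma_{ij}$, a pair term of (4) equals

$$-2\gamma v_iv_j+\frac{\gamma^2(v_i^2+v_j^2)-2\gamma^3v_iv_j}{1-\gamma^2}\ \le\ -2\gamma v_iv_j+\frac{\gamma^2(v_i^2+v_j^2)}{1-|\gamma|}.$$

Take $v_i=\sqrt{s_i}$ on $S$ and $v_i=0$ elsewhere. Using $|\gamma|\le u$, we obtain

$$0\le\sum_{i\in S}s_i-u\sum_{i,j\in S,\ i\ne j}C_{ij}+\frac{u^2}{1-u}\sum_{i\in S}\sum_{j\ne i}s_ic_{ij}^2 .$$

By (1), $s_ic_{ij}^2=C_{ij}^2/s_j\le\min(s_i,s_j)$. Divide by $u$ and set $u=t/(1+t)$. ∎

### 2.4 Ensemble size

The possibility was left open in [1] that a target lies outside the convex hull of the stable beliefs. A routine use of Carathéodory's theorem excludes this and gives a baseline.

**Theorem 1.** *Every target is an ensemble of at most $N(N+1)/2+1$ stable beliefs.*

*Proof.* The moment vector of a strictly positive distribution is interior to the convex hull of the vectors $(x_i,x_ix_j)_{i<j}\in\mathbb R^{N(N+1)/2}$. Divide its first moments by $1-\delta$ and its second moments by $(1-\delta)^2$. For small $\delta>0$ the result remains in the hull, so it is an average of $N(N+1)/2+1$ states. Replace each state $x$ by the product distribution with means $(1-\delta)x$. The average is now $p$. Each member is stable, since it has $J=0$ and $B=0$. ∎

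This construction uses no couplings at all. Our main result is that, in the worst case, couplings save at most a constant factor.

Let $n=\lfloor N/2\rfloor$. The *two-wall target* consists of two independent chains of $n$ spins, each with energy

$$-J\Big(x_1+\sum_{i=1}^{n-1}x_ix_{i+1}-x_n\Big),\qquad J=\log(n+1).$$

If $N$ is odd, the remaining spin is independent and uniform. The ensemble must reproduce the marginals of all pairs, including those that are not neighbors in a chain.

**Theorem 2.** *If an ensemble of $K$ stable beliefs has total error $T=\|\bar b-p\|_1$ on the two-wall target, then*

$$K\ \ge\ 10^{-10}\,\frac{N^2}{1+T}.$$

The opposing boundary fields put a domain wall at a random position in each chain. We show that a stable belief must commit to the approximate positions of both walls. The ensemble then has to cover a two-dimensional grid.

*Proof.* **Step 1: one wall per chain.** Adjoin fixed spins $x_0=+1$ and $x_{n+1}=-1$ to a chain. An odd number $2k+1$ of its $n+1$ bonds are broken. For $k\ge1$, the total weight of these states, relative to the total weight of the states with one broken bond, is

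$$\binom{n+1}{2k+1}(n+1)^{-4k-1}\le\tfrac16(n+1)^{-2k}.$$

So a chain has more than one wall with probability at most $\frac14(n+1)^{-2}$.

Let $P_0$ be $P$ conditioned on one wall in each chain, and let $p_0$ be its marginals. Using primes for the second chain, under $P_0$ we have

$$z_i=\mathbf 1[i\le Y],\qquad z'_j=\mathbf 1[j\le Y'],$$

where $Y,Y'$ are independent and uniform on $\{0,\dots,n\}$. Conditioning changes each pair table by at most $(n+1)^{-2}$ in $\ell_1$ norm, and there are at most $2(n+1)^2$ pairs. Therefore

$$\|\bar b-p_0\|_1\le T+2. \tag{6}$$

**Step 2: a stable belief localizes both walls.** Fix a stable belief $b$ and define

$$W=\sum_{i<j}b_{ij}(-,+),\qquad R=\sum_{i<j}(1-\mu_i)\mu_j,\qquad V=\sum_is_i,\qquad M=\sum_{i,j}\min(s_i,s_j).$$

The sums in $W$ and $R$ run over pairs in the same chain, for both chains. The sum in $V$ runs over all $2n$ chain spins. The sum in $M$ runs over all $(2n)^2$ ordered pairs of them, including $i=j$.

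Divide the chain spins into four classes, according to their chain and to whether $\mu_i\le\frac12$. For $i<j$ in one class,

$$\min(s_i,s_j)\le2(1-\mu_i)\mu_j .$$

This follows from $s_j\le\mu_j$ when both means are at most $\frac12$, and from $s_i\le1-\mu_i$ otherwise. Let $k_g(\tau)$ count the spins of class $g$ with $s_i>\tau$. By Cauchy–Schwarz,

$$M=\int_0^\infty\Big(\sum_gk_g(\tau)\Big)^2d\tau\le4\sum_g\int_0^\infty k_g(\tau)^2\,d\tau\le4V+16R. \tag{7}$$

Apply Lemma 1 to each chain with $t=1/16$, and add the results. By (1), the left sides sum to $2(R-W)$. The double sums on the right total at most $M$: they omit the diagonal, which contributes $V$ to $M$, and a leftover spin adds at most $V$. Hence $2(R-W)\le17V+M/16$, and (7) gives

$$R\le2W+18V. \tag{8}$$

In the first chain, let $y$ be an integer nearest to $\sum_i\mu_i$. Put

$$e_-=\sum_{i\le y}(1-\mu_i),\qquad e_+=\sum_{i>y}\mu_i,\qquad \Delta_1=e_-+e_+=\sum_i\big|\mu_i-\mathbf 1[i\le y]\big| .$$

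Then $|e_--e_+|\le\frac12$, so $\Delta_1^2\le\frac14+4e_-e_+$. The product $e_-e_+$ is at most this chain's contribution to $R$. Define $y'$ and $\Delta_2$ in the same way for the second chain, and let $\Delta=\Delta_1+\Delta_2$. We obtain $\Delta^2\le1+8R$.

Also $V\le\Delta$, because $s_i\le\min(\mu_i,1-\mu_i)$. So (8) implies $\Delta^2\le1+16W+144\Delta$. Using $144\Delta\le\frac12(\Delta^2+144^2)$, we find

$$\Delta^2\le2+32W+144^2\le145^2(1+W).$$

Equations (7) and (8) give $M\le292\Delta+32W$. Together these yield

$$\Delta^2+2M\le330^2(1+W). \tag{9}$$

**Step 3: covering the grid.** Set $\Gamma=330\sqrt{3+T}$ and $L=\lceil17\Gamma\rceil$. The quantity $W$ is a sum of table entries that vanish at $p_0$, so $\langle W\rangle\le T+2$ by (6). Then (9) gives

$$\langle\Delta^2+2M\rangle\le\Gamma^2,\qquad\langle\Delta\rangle\le\Gamma. \tag{10}$$

Suppose that $K<(n+1)^2/(8L^2)$. Since $K\ge1$, we have $5610\le L<(n+1)/\sqrt8$, and so $n-L\ge(n+1)/2$. For $(i,j)$ in the grid $\mathcal I=\{1,\dots,n-L\}^2$, define the linear functional

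$$\Lambda_{ij}(q)=\mathbb E_q\big[(z_i-z_{i+L})(z'_j-z'_{j+L})\big].$$

For a pseudomarginal, this means the signed sum of the four pair moments obtained by expanding the product. At $p_0$ its value is $L^2/(n+1)^2$.

Assign to each member $b$ the box

$$\mathcal B=\{(i,j)\in\mathcal I:\ y-L<i\le y,\ \ y'-L<j\le y'\}.$$

The value $\Lambda_{ij}(b)$ is $(\mu_i-\mu_{i+L})(\mu'_j-\mu'_{j+L})$ plus four signed covariances. As a function of $i$, the first factor is within $2\Delta_1$ of $\mathbf 1[y-L<i\le y]$ in $\ell_1$ norm, and similarly for the second. The product is therefore within $2L\Delta+4\Delta_1\Delta_2$ of $\mathbf 1_{\mathcal B}$. Each covariance between the chains occurs at most four times, and by (1) their absolute values sum to at most $M/2$. Thus

$$\sum_{(i,j)\in\mathcal I}\big|\Lambda_{ij}(b)-\mathbf 1_{\mathcal B}(i,j)\big|\le2L\Delta+\Delta^2+2M. \tag{11}$$

The $K$ boxes cover at most $KL^2$ points, so at least $(n+1)^2/8$ points of $\mathcal I$ are uncovered. Sum $\Lambda_{ij}$ over the uncovered points. At $p_0$ the sum is at least $L^2/8$. At $\bar b$ it is at most $2L\Gamma+\Gamma^2$, by (10) and (11). The two sums differ by at most $4(T+2)\le\Gamma^2$, by (6). Hence

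$$L^2/8\le2L\Gamma+2\Gamma^2,$$

which is false for $L\ge17\Gamma$.

We conclude that $K\ge(n+1)^2/(8L^2)\ge N^2/(32L^2)$. The theorem follows from $L\le18\Gamma$ and $3+T\le3(1+T)$. ∎

For exact matching, a related target gives a better constant. Let 76 divide $N$, take $P_0$ with chains of length $N/76$, and replace each spin by 38 consecutive copies. Inequality (8) also holds for limits of stable beliefs. In an exact ensemble of such limits, each member of positive weight has $W=0$ and equal means on copies. Then $18.5V\le R\le18V$, so $V=0$ and the member is a single state. The pair marginals determine the joint law of the walls, so all $(N/76+1)^2$ pairs of positions must occur. Ensembles of a given number of limits form a compact set. Nearby strictly positive targets therefore also need more than $(N/76)^2$ runs.

### 2.5 Bethe wake-sleep learning

The learning rule of [1] updates $\theta=(h,J)$ by

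$$\theta^{k+1}=\theta^k+\alpha\big(\eta(p)-\eta(b^k)\big).$$

Here $\eta$ lists the first and second moments, $\alpha>0$ is a learning rate, and $b^k$ is the belief found at $\theta^k$. The simulations in [1] produced parameter covariances of low rank. That cannot happen for the two-wall target.

**Corollary 1.** *Run this rule on the two-wall target. Suppose that every $b^k$ is stable and that the parameters stay bounded. Then every tail of the sequence $\theta^k$ spans an affine space of dimension at least $10^{-10}N^2-1$. In particular, any limit cycle of stable beliefs has period $\Omega(N^2)$ and a parameter covariance of rank $\Omega(N^2)$.*

*Proof.* If a tail spans dimension $d$, the update rule places its beliefs in an affine space of dimension $d$. The updates telescope, so the average of $\ell$ consecutive beliefs tends to $p$ as $\ell\to\infty$. By Carathéodory's theorem each such average is an ensemble of $d+1$ stable beliefs. Apply Theorem 2 and let $T\to0$. A cycle spanning dimension $d$ has at least $d+1$ points, and its covariance has rank $d$. ∎

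### 2.6 Ensembles of Bethe minima

Now replace BP by an ideal minimizer of the Bethe free energy. The worst-case size drops from quadratic to linear. Consequently no argument using only the Hessian test can prove Theorem 2.

**Theorem 3.** *(a) Every strictly positive pseudomarginal, and hence every target, is an ensemble of at most $6N$ Bethe minima. Each can be taken to be the unique global minimum of $F$ for its own parameters.*

*(b) For $N\ge4$, some target is not an ensemble of fewer than $\frac12\lfloor N/4\rfloor$ Bethe minima.*

*Proof of (a).* Call a strictly positive pseudomarginal *good* if it is the unique global minimum for some parameters. We first write an arbitrary pseudomarginal $q$ as an average of $6N-2$ limits of good ones.

A *piece* $(S,c)$ is a pseudomarginal in which the spins outside $S$ equal $-1$, while the spins in $S$ are unbiased with correlations $c_{ij}$. Any values $c_{ij}\in[-1,1]$ are locally consistent.

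Flip and relabel spins so that $\mu_j\le\mu_1\le\frac12$ for all $j$. Write $f_{ij}=q_{ij}(+,+)$, so that $0\le f_{ij}\le\min(\mu_i,\mu_j)$. Draw $U$ uniformly from $(0,1)$ and form the piece with $S=\{i:U<2\mu_i\}$ and

$$c_{1j}=\begin{cases}+1,&U<2f_{1j},\\-1,&\text{otherwise},\end{cases}\qquad\quad c_{ij}=\frac{2f_{ij}}{\min(\mu_i,\mu_j)}-1\qquad(i,j\in S\setminus\{1\}).$$

A pair in $S$ takes the value $(+,+)$ with probability $(1+c_{ij})/4$. Averaging over $U$ therefore returns every $\mu_i$ and $f_{ij}$, so it returns $q$. There are $2N-1$ thresholds for $U$. They produce at most $2N-1$ pieces with $1\in S$, and at most one further piece, the state with $S=\emptyset$.

Consider a piece with $1\in S$. Put $e_1=1$, $e_j=c_{1j}$ and $c^*_{ij}=e_ie_j$. The piece $(S,c^*)$ is the average of the two states equal to $\pm e$ on $S$. If $c\ne c^*$, let

$$\lambda=\tfrac12\max_{i<j}|c_{ij}-c^*_{ij}|\in(0,1],\qquad c'=c^*+(c-c^*)/\lambda .$$

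Then $c=(1-\lambda)c^*+\lambda c'$, and the entries of $c'$ lie in $[-1,1]$. Moreover, $c'_{1j}=e_j$ for all $j\in S\setminus\{1\}$, and $c'_{kl}=-e_ke_l$ for some $k,l\ne1$. Call such a piece *frustrated*, and call the pairs $1j$ and $kl$ *tight*. We have written $q$ as an average of at most $3(2N-1)+1=6N-2$ states and frustrated pieces.

Positive product distributions are good by (3), so states are limits of good pseudomarginals. We approximate a frustrated piece by a pseudomarginal $b$ as follows. Spins in $S$ are unbiased with correlations $(1-\delta)c'$. Each other spin is independent of the rest and equals $+1$ with probability $\delta$. We claim that $b$ is good for small $\delta>0$.

Take any competing pseudomarginal in (3), with spin means $\nu_i=\mathbb E\,x_i$. For a tight pair, let $g_{ij}=\nu_i-c'_{ij}\nu_j\in[-2,2]$. Under $b_{ij}$, the variable $x_i-c'_{ij}x_j$ equals $\pm2$ with probability $\delta/4$ each and is otherwise zero. The variational formula for relative entropy gives, for every real $\tau$,

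$$D_{ij}\ge\tau g_{ij}-\tfrac\delta2(\cosh2\tau-1).$$

Fix $\kappa>0$ and take $\tau=2\kappa g_{ij}$. Since $(\cosh4\kappa g-1)/g^2$ is bounded for $0<|g|\le2$, we get $D_{ij}\ge\kappa g_{ij}^2$ for all competitors once $\delta$ is small.

The form $\sum_{\rm tight}g_{ij}^2$ is positive definite on $\mathbb R^S$. Indeed, if it vanishes, the pairs $1j$ force $\nu_j=e_j\nu_1$, and the pair $kl$ then forces $\nu_1=0$. Also $D_i\le\nu_i^2$ for $i\in S$, since relative entropy is at most the $\chi^2$ divergence. Choosing $\kappa$ large and then $\delta$ small, we have

$$\sum_{i<j\in S}D_{ij}\ge(N+1)\sum_{i\in S}D_i .$$

So (3) is at least

$$\frac1{N+1}\sum_{i<j\in S}D_{ij}+\sum_{i\notin S}D_i+\sum_{\{i,j\}\not\subseteq S}I_{ij},$$

where $I_{ij}$ is the competitor's mutual information. This vanishes only at $b$, which proves the claim.

It remains to remove the approximation error. Let $b^0$ be the uniform pseudomarginal. It is good, and $F$ is strictly convex on a ball around it, because $A_1$ is the identity at $b^0$. As $b\to b^0$, the function (3) converges uniformly to the one for $b^0$. Its global minima therefore eventually lie in that ball, where $b$ is the only stationary point. Thus all $b$ near $b^0$ are good.

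Given a strictly positive $p$, write $p=(1-\beta)q+\beta b^0$, where $q$ is a pseudomarginal and $\beta>0$. Approximate $q$ by an average $\tilde q$ of at most $6N-2$ good pseudomarginals. Then

$$p=(1-\beta)\tilde q+\beta\Big(b^0+\frac{1-\beta}{\beta}(q-\tilde q)\Big),$$

and the last member is good when $\tilde q$ is close enough to $q$. ∎

*Proof of (b).* Form $G=\lfloor N/4\rfloor$ groups of four spins, and put $\rho=1/(20G^2)$. For $g=1,\dots,G$, give probability $\rho^g$ to the state in which exactly the spins of group $g$ are positive. Give the remaining probability to the all-negative state.

Suppose that the marginals of this distribution are an ensemble of $K\le G$ limits of Bethe minima, with positive weights. Each member inherits every zero entry of these marginals. So within a member, the spins of group $g$ agree and have a common mean $\mu_g$. Spins of different groups are never both positive, and leftover spins equal $-1$. Write $o_g=\mu_g/(1-\mu_g)$.

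Fix a member and a group with $0<\mu_g<1$. Along the approximating minima, evaluate $A_1$ at the indicator vector of that group:

$$0\le4-\sum_{i<j\in g}\frac{2c_{ij}}{1+c_{ij}}+\sum_{i\in g,\ j\notin g}\frac{c_{ij}^2}{1-c_{ij}^2}.$$

The first sum tends to 6. In the second, $c_{ij}^2\le s_j/s_i\to0$ if spin $j$ becomes deterministic. Otherwise $j$ lies in a group $g'$ with $0<\mu_{g'}<1$, and $c_{ij}^2\to o_go_{g'}$. If all these products were below $1/(9G)$, the second sum would tend to at most $16(G-1)/(9G-1)<2$. Hence $o_go_{g'}\ge1/(9G)$ for some such $g'$.

In each member, choose a *leading* group with the largest mean $\mu_*$. Any other group with $\mu_g>0$ satisfies $\mu_g+\mu_*\le1$. It follows that

$$\mu_g\le\tfrac12,\qquad \frac1{9G}\le o_go_*\le1 .$$

Since $\mu_g\le o_g\le2\mu_g$, the positive means of the non-leading groups agree within a factor $18G$.

Assign each group $g$ to a member $r$ with $w_r\mu_g^r\ge\rho^g/K$. If groups $g<g'$ were assigned to the same member and neither were leading there, then

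$$\rho^{g'}\ge w_r\mu^r_{g'}\ge\frac{\rho^g}{18GK}>\rho^{g+1},$$

which is impossible. Each member thus receives at most two groups, and $K\ge G/2$.

The ensembles of fewer than $G/2$ limits form a compact set, which misses these marginals. Mixing in a little of the uniform distribution gives a strictly positive target outside that set. ∎

## 3 Comparison with Sampling

The quadratic bound in Theorem 2 concerns very accurate ensembles. One might still hope that, at modest accuracy, a run of BP is worth many samples from $P$. In the worst case it is worth only a constant number. Say that an ensemble has *tolerance* $\varepsilon$ if every entry of every pair table is within $\varepsilon$ of the target.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for $N^{-1/20}\le\varepsilon\le\varepsilon_0$, the worst-case number of stable beliefs needed for tolerance $\varepsilon$ is $\Theta(\varepsilon^{-2}\log N)$.*

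The lower bound uses Lemma 1 to round beliefs to states. It then counts descriptions, following the encoding arguments for dimension reduction of Larsen and Nelson [9] and Alon and Klartag [10].

*Proof.* By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log N)$ independent samples achieve tolerance $\varepsilon/2$ with positive probability. Replacing them by nearby positive product distributions proves the upper bound.

For the lower bound, take $\varepsilon_0$ small, which also makes $N$ large. Form $2G$ groups of $k$ spins, where

$$k=\lceil4+4\sqrt N\rceil,\qquad G=\lfloor N/(2k)\rfloor .$$

We use distributions in which the spins of a group always agree and leftover spins are fixed. Strict positivity is restored at the end.

**Rounding.** For a stable belief and a group $S$, let $\bar\mu$ be the average of $\mu_i$ over $S$. Let $W_S=\sum_{i\ne j\in S}b_{ij}(-,+)$. Equation (1) and Lemma 1 with $t=N^{-1/2}$ give

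$$k^2\bar\mu(1-\bar\mu)-W_S\le(2+2\sqrt N)\sum_{i\in S}s_i\le\tfrac12k^2\bar\mu(1-\bar\mu).$$

The last step uses $\sum_{i\in S}s_i\le k\bar\mu(1-\bar\mu)$. Hence $\min(\bar\mu,1-\bar\mu)\le4W_S/k^2$. In an ensemble of tolerance $\varepsilon$, this has average at most $4\varepsilon$.

In every member, round each group to $+1$ if $\bar\mu\ge\frac12$ and to $-1$ otherwise. Consider the moment $\mathbb E\,x_ix_j$, averaged over $i$ in one group, $j$ in another, and the ensemble. It starts within $4\varepsilon$ of its target, and rounding changes it by at most $2(4\varepsilon+4\varepsilon)$. Rounding the weights down to multiples of $\varepsilon/K$ adds at most $\varepsilon$.

The rounded signs and weights therefore determine all moments between groups to within $21\varepsilon$. We may assume $K\le N^2$. The number of possible descriptions is then at most

$$2^{2GK}(1+K/\varepsilon)^K\le2^{3GK}. \tag{12}$$

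**Many separated distributions.** Let $Q$ be the largest power of two below $(168\varepsilon)^{-2}$. Put $d=\lfloor\frac1{20}\log_2N\rfloor$ and $\mathcal X=\{1,\dots,d\}\times\mathbb F_Q$. Each group's sign will be a function of a uniform point $(j,\xi)\in\mathcal X$.

The first $G$ groups carry all the test functions

$$\sigma_j\chi(\xi),\qquad\sigma\in\{\pm1\}^d,\quad\chi(\xi)=(-1)^{\operatorname{Tr}\pi(\xi)},$$

where $\pi$ ranges over polynomials of degree at most three over $\mathbb F_Q$. Repetitions are allowed, and there is room because $2^dQ^4\le N^{9/20}\le G$.

Each of the other $G$ groups carries an arbitrary word of a code $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ with relative distance at least $\frac14$. Greedy selection and Hoeffding's inequality give such a code with $|\mathcal F|\ge e^{dQ/8}$.

Take distinct $f,f'\in\mathcal F$, differing in $n_j$ places in row $j$. For random $\pi$, the signs $\chi(\xi)$ are unbiased and four-wise independent. So

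$$Z_j=\sum_\xi(f-f')(j,\xi)\,\chi(\xi)$$

satisfies $\mathbb EZ_j^2=4n_j$ and $\mathbb EZ_j^4\le3(4n_j)^2$. Hölder's inequality gives

$$\mathbb E|Z_j|\ge2\sqrt{n_j/3}\ge\frac{2n_j}{\sqrt{3Q}}.$$

Sum over $j$ and use $\sum_jn_j\ge dQ/4$. Choose a $\chi$ for which $\sum_j|Z_j|$ is at least its mean, and choose $\sigma_j$ with $\sigma_jZ_j=|Z_j|$. The moments of this test function with $f$ and with $f'$ differ by at least $1/(2\sqrt{3Q})>42\varepsilon$.

No two of the $|\mathcal F|^G$ distributions can therefore share a description. If size $K$ suffices for all of them, (12) gives $2^{3GK}\ge e^{GdQ/8}$. Thus $K\ge dQ/17=\Omega(\varepsilon^{-2}\log N)$.

Finally, apply this argument at tolerance $2\varepsilon$, and mix the resulting hard distribution with weight $\varepsilon$ of the uniform distribution. This gives a strictly positive target that is hard at tolerance $\varepsilon$. ∎

## 4 Discussion

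The closest earlier results are those of Pitkow, Ahmadian and Miller [1] and of Heinemann and Globerson [2]. Both show that one stable fixed point can be insufficient. Heinemann and Globerson also show that the target lies in the convex hull of the global Bethe minima at the parameters of maximum Bethe likelihood. With Carathéodory's theorem this gives $O(N^2)$ minima. Theorem 3 reduces the number to the optimal order $N$ when each minimum may have its own parameters, as in ensemble BP. Other studies encode mixture components as fixed points [13], average the fixed points of one model [14], or count them [15]. We know of no earlier lower bound on ensemble size that grows with $N$.

Quadratic lower bounds are classical for sums of cut metrics (Ball [11]) and for sums of nonnegative symmetric rank-one matrices (Drew, Johnson and Loewy [12]). Our covering step is in the same spirit. Those bounds do not apply to beliefs, which have a separate covariance for every pair and need not come from any distribution. The new step is (9), which shows that stability removes nearly all of this freedom on the two-wall target.

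The relation between stability and Bethe minima was studied by Heskes [7], and Watanabe and Fukumizu [4] described the spectral gap between the two conditions. A recent Gaussian example has a unique minimum that is unstable under every damping [16]. Theorems 2 and 3 show that, for binary models, this gap costs a factor of order $N$ in worst-case ensemble size. The minima that provide the saving are strongly frustrated, and are modelled on the half-integral vertices of the local polytope [8].

Our bounds for stable beliefs assume parallel updates with one damping constant per run, nonnegative weights, and no hidden variables. We have not treated sequential schedules. The constants are far from optimized, so the bounds do not conflict with the eight-spin experiments of [1]. We have also not determined the worst-case size for tolerances between order $N^{-2}$, where Theorem 2 makes it quadratic, and $N^{-1/20}$, where Theorem 4 begins.
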